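\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Fractal Bilateral Minimal Time Functions]{Fractal Bilateral Minimal Time Functions for Polynomial Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In every dimension $n\ge 25$ we construct a differential inclusion whose right-hand side is the convex hull of finitely many polynomial vector fields, is symmetric and contains the origin in its interior, and whose bilateral minimal time function $T$ is, on an open set of pairs, the sum of a polynomial and a Takagi--Landsberg function of a polynomial coordinate. Thus $T$ is a Lipschitz distance, but on that open set it is nowhere twice differentiable, its gradient is nowhere locally of bounded variation, and its proximal subdifferential is empty almost everywhere. For other polynomial systems, not required to be locally controllable, the same method gives a Cantor staircase, or a function with dense jumps, in place of the Takagi--Landsberg function. The same conclusions hold for the minimal time to a point target.
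\end{abstract}
\maketitle

\section{Introduction}
Let $f_1,\dots,f_m$ be polynomial vector fields on $\R^n$. We study the differential inclusion
\begin{equation}\label{DI}
\dot x(t)\in F(x(t)),\qquad F(x)=\co\{f_1(x),\dots,f_m(x)\},
\end{equation}
that is, a control-affine system whose controls range over a polytope. Its bilateral minimal time function $T(\alpha,\beta)$ is the least time in which a solution can go from $\alpha$ to $\beta$. This function of two points goes back to Clarke and Nour \cite{CN04}; see also \cite{N06,NS08}. Its sections $T(\cdot,\beta)$ are the usual minimal time functions for point targets.

For Lipschitz inclusions, L.~V.~Nguyen \cite{LN17} expressed the Fr\'echet subgradients and singular subgradients of $T$ through the normals to its sub-level sets. He deduced that the normal cones to a sub-level set and to the epigraph have equal dimension, noted that the proximal versions hold too, and proposed these formulas as a tool for the set where $T$ is not Lipschitz. Such results describe $T$ at one point. They leave open how the cones vary from point to point, and so how regular $T$ is on most of its domain.

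The known answers need some convexity or roundness. The minimal time function is semiconcave under Petrov's condition if the target \cite{CS95} or the velocity sets \cite{CF06} have an interior sphere property, and weaker forms of this hold when the function is only continuous \cite{CaN11,CoN10}. For linear systems with convex targets it is semiconvex or has a $\varphi$-convex epigraph, again under controllability assumptions \cite{CS95,CMW06}. A nonlinear version, which assumes $\varphi$-convexity of the sub-level sets, is in \cite{LN16}. In these settings the function is twice differentiable almost everywhere. For normal linear systems and a class of planar systems, its non-Lipschitz set is $(n-1)$-rectifiable and it is locally $SBV$ \cite{CNN14}.

For \eqref{DI} the target is a point and the velocity sets have corners, so the interior sphere conditions are not available. It is natural to hope that analyticity can replace them. This is the idea behind regular synthesis \cite{Bo66}, which was carried out for normal linear systems by Brunovsk\'y \cite{Br78} and for single-input analytic systems in the plane by Sussmann \cite{Su87}. In the same direction, the distance from a point in a complete sub-Riemannian manifold is smooth on an open dense set \cite{Ag09}.

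We show that this hope fails, even for polynomial systems with $0\in\operatorname{int}F(x)$ for all $x$. For $0<\gamma<1$ consider the Takagi--Landsberg function (see \cite{AK12})
\begin{equation}\label{tak}
\tau_\gamma(x)=\sum_{k=0}^\infty 2^{-(1+\gamma)k}\dist(2^kx,\Z).
\end{equation}
Our main result is Theorem \ref{main}. For $n\ge25$ and rational $\gamma$, it gives a system \eqref{DI} with $F(x)=-F(x)$ and $0\in\operatorname{int}F(x)$ such that
\[
T(\alpha,\beta)=P(\alpha,\beta)+\varepsilon\,\tau_\gamma\big(X(\alpha,\beta)\big)
\]
on a nonempty open set $\Omega\subset\R^n\times\R^n$. Here $\varepsilon>0$, and $P,X$ are polynomials with independent gradients. The function $T$ is a Lipschitz distance, so Rademacher's theorem applies to it. Theorem \ref{cons} shows that this cannot be improved by any fixed H\"older exponent. In particular $T$ has a second order expansion at no point of $\Omega$, and it agrees with a $C^2$ function on no subset of $\Omega$ of positive measure. On $\Omega$, the Fr\'echet normal cones to the sub-level sets have dimension one almost everywhere and dimension two on a dense set, while the proximal normal cones are trivial almost everywhere. The sections $T(\cdot,\beta)$ are not $C^1$ on any open part of the corresponding sections of $\Omega$, which excludes a regular synthesis for these targets.

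Two further results concern the singular sets, again for $n\ge25$. With $0\in\operatorname{int}F(x)$, the set where $T$ is not differentiable can have codimension arbitrarily close to zero (Theorem \ref{sing}). If no local controllability is required, $T$ can be a polynomial minus a Cantor staircase on an open set. It is then continuous there but not $SBV$, and its non-Lipschitz set can have any rational codimension in $(0,1)$. It can also be finite and densely discontinuous on an open set (Theorem \ref{cantor}).

The closest earlier examples that we know are Fuller's chattering problem (see \cite{ZB94}), the non-subanalytic cost functions of \L ojasiewicz and Sussmann \cite{LS85}, and the chaotic syntheses of Zelikin, Lokutsievskii and Hildebrand \cite{ZLH17}. The last of these contain fractal families of optimal trajectories, but the value function of their model problem is convex, hence twice differentiable almost everywhere. We know of no earlier analytic system with polytopic controls for which twice differentiability fails on a set of positive measure.

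The construction has three ingredients. First, the function $t^2\sin(\nu\log t)$ has infinitely many zeros in $[0,1]$, and we arrange that a trajectory may choose a sign, at no cost, at each of them. The signs are read by a polynomial which is stationary at both choices. This device comes from Kupka's counterexample to the Morse--Sard theorem in Hilbert space \cite{Ku65}. Second, since that function is not analytic, it has to be produced by the controls. A polynomial penalty forces this only up to errors of the order of the square root of the penalty, which would erase the fractal. We cancel these errors to first order with multipliers that are themselves produced by the controls. This is in the spirit of the exact augmented Lagrangians of Di Pillo and Grippo \cite{DG79}. Third, additional vector fields make the mechanism available from an open set of initial and final points.

Section 2 fixes the notation and collects elementary facts. Section 3 contains the construction and the theorems.

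\section{Preliminaries}
\subsection{Notation and basic facts}
We write $\|\cdot\|$ for the Euclidean norm of vectors and matrices, $e_k$ for the coordinate vectors, and $\N=\{0,1,\dots\}$. The letter $C$ denotes positive constants that may change from line to line.

For nonsmooth analysis we follow \cite{CLSW}. A vector $\zeta$ is a \emph{Fr\'echet subgradient} of $f$ at $x$ if
\[
f(y)\ge f(x)+\langle\zeta,y-x\rangle-o(\|y-x\|)\qquad\text{as } y\to x.
\]
It is a \emph{Fr\'echet normal} to a set $A$ at $x\in A$ if $\langle\zeta,y-x\rangle\le o(\|y-x\|)$ as $y\to x$ in $A$. Replacing $o(\|y-x\|)$ by $C\|y-x\|^2$ defines \emph{proximal} subgradients and normals. The four resulting sets are denoted by $\widehat\partial f(x)$, $\widehat N_A(x)$, $\partial^Pf(x)$ and $N^P_A(x)$. They obey the chain rule under smooth changes of coordinates. If $f$ is Lipschitz, the nonzero normals of either kind to its epigraph are the positive multiples of $(\zeta,-1)$, where $\zeta$ is a subgradient of the same kind. The dimension of a cone is that of its linear span.

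We need the following properties of the function \eqref{tak}, and include their short proofs.

\begin{Lemma}\label{Ltak}
Let $0<\gamma<\gamma'\le1$. The function $\tau=\tau_\gamma$ is Lipschitz on $\R$ and has the following properties on $(0,1)$.
\begin{enumerate}[(i)]
\item It is differentiable at every non-dyadic point. At a dyadic point it has one-sided derivatives, and $\tau'_-<\tau'_+$.
\item If $\tau(y)\ge\tau(x)+\zeta(y-x)-C|y-x|^{1+\gamma'}$ for some $\zeta,C$ and all $y$ near $x$, then $x$ is dyadic.
\item It does not agree with a $C^{1,\gamma'}$ function on any set of positive measure.
\item Its derivative is not of bounded variation on any open interval.
\end{enumerate}
\end{Lemma}
\begin{proof}
Put $\mu=2^{-\gamma}\in(1/2,1)$. The $k$-th term of \eqref{tak} has Lipschitz constant $\mu^k$. So $\tau$ is Lipschitz, and its one-sided derivatives exist and can be computed termwise. At a non-dyadic point $x=\sum_k d_k2^{-k-1}$, $d_k\in\{0,1\}$, this gives
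\begin{equation}\label{der}
\tau'(x)=\sum_k(1-2d_k)\mu^k.
\end{equation}
At an odd multiple of $2^{-l}$, $l\ge1$, it gives
\[
\tau'_+-\tau'_-=-2\mu^{l-1}+2\sum_{k\ge l}\mu^k=2\mu^{l-1}\frac{2\mu-1}{1-\mu}>0.
\]
This proves (i). Since $2\mu>1$, these jumps have infinite sum in every interval, which proves (iv).

For (ii), take a dyadic interval of length $2^{-k}$ containing $x$. Average the assumed inequality over its two endpoints, with the weights whose barycenter is $x$. The terms of \eqref{tak} of index less than $k$ are affine on the interval, and the others are nonnegative and vanish at its endpoints. Hence $2^{-(1+\gamma)k}\dist(2^kx,\Z)\le C2^{-(1+\gamma')k}$ for large $k$, so $\dist(2^kx,\Z)\to0$. This distance doubles at each step while it is at most $1/4$. It is therefore eventually zero.

For (iii), suppose that $\tau=\psi\in C^{1,\gamma'}$ on a set of positive measure. Then $\tau'=\psi'$ on a set $A$ of non-dyadic points of positive measure. For every large $k$, the set $A$ fills more than half of the dyadic interval of length $2^{-k}$ around a fixed density point. It thus contains two points of this interval whose expansions differ only in $d_k$. By \eqref{der}, $2\mu^k\le C2^{-\gamma'k}$, which is false for large $k$.
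\end{proof}

For $0<a,\mu\le1/2$ and $x\in[0,1]$ put
\begin{equation}\label{psi}
\psi_{a,\mu}(x)=\max\Big\{(1-\mu)\sum_k d_k\mu^k:\ d\in\{0,1\}^\N,\ (1-a)\sum_kd_ka^k\le x\Big\}.
\end{equation}
Both sums are nondecreasing in $d$ for the lexicographic order. If $a=2^{-1/\gamma}$ with $0<\gamma<1$, the numbers $(1-a)\sum_k d_ka^k$ form the standard Cantor set $\mathcal C_\gamma$ of Hausdorff dimension $\gamma$, and $\psi_{a,1/2}$ is its Cantor staircase. This function is continuous, locally constant off $\mathcal C_\gamma$, and not Lipschitz near any point of $\mathcal C_\gamma$. The function $\psi_{1/2,1/4}$ jumps at every dyadic point of $(0,1)$, because the two binary expansions of such a point give different values of $\sum_kd_k4^{-k}$.

\subsection{The bilateral minimal time function of a triangular system}
A trajectory of $F$ is an absolutely continuous arc satisfying \eqref{DI} almost everywhere. We set
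\[
T(\alpha,\beta)=\inf\{r\ge0:\ x(0)=\alpha,\ x(r)=\beta\text{ for some trajectory }x(\cdot)\}
\]
and $\mathcal R(r)=\{(\alpha,\beta):T(\alpha,\beta)\le r\}$. By Filippov's selection lemma, every trajectory solves
\begin{equation}\label{weights}
\dot x=\sum_j u_j(t)f_j(x)
\end{equation}
with measurable \emph{weights} $u_j\ge0$ whose sum is $1$. The \emph{total weight} of a field on a time interval is the integral of its weight.

A finite family of polynomial vector fields is \emph{triangular} if the $k$-th component of each field depends only on $x_1,\dots,x_{k-1}$. Such a family generates a nilpotent Lie algebra: if the coordinates are given degrees that increase fast enough, then every field lowers the degree of every polynomial.

\begin{Lemma}\label{Ltri}
Let $f_1,\dots,f_m$ be triangular and let $R>0$. There is $C$ with the following property. If $r\le R$, $\|x(0)\|\le R$ and $\sum_j|u_j|\le1$, then \eqref{weights} has a unique solution on $[0,r]$, and it is bounded by $C$. Two solutions with the same initial point and coefficients $u,\tilde u$ differ by at most $C\int_0^r\sum_j|u_j-\tilde u_j|\,dt$.
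\end{Lemma}
\begin{proof}
The coordinates are obtained one after another by integration, which gives existence, uniqueness and the bound. The last statement follows from Gronwall's lemma.
\end{proof}

We shall compute $T$ on open sets of the following form. Write $x=(x',x_{n-1},x_n)$ with $x'\in\R^{n-2}$. A \emph{window} is a triple $(\Omega,X,P)$ in which
\begin{gather*}
X=\beta_{n-1}-\alpha_{n-1}+X_0(\alpha',\beta'),\qquad P=\beta_n-\alpha_n+P_0(\alpha',\beta'),\\
\Omega=\{(\alpha,\beta):\ \alpha'\in A,\ \beta'\in B,\ 0<X<1,\ P\in I\},
\end{gather*}
where $X_0,P_0$ are polynomials and $A,B\subset\R^{n-2}$, $I\subset\R$ are nonempty open sets. Then $(\alpha,\beta',X,P)$ are global polynomial coordinates on $\R^{2n}$, in which $\Omega$ is a product. Likewise, if $\beta$ is fixed and $\beta'\in B$, the section $\Omega_\beta=\{\alpha:(\alpha,\beta)\in\Omega\}$ equals $A\times(0,1)\times I$ in the coordinates $(\alpha',X,P)$.

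\section{Fractal bilateral minimal time functions}
We begin with the choice of signs. Fix $\nu>0$, and put $q=e^{-\pi/\nu}$ and $I_k=[q^{k+1},q^k]$ for $k\in\N$. Define
\[
s(t)=\begin{cases}t^2\sin(\nu\log t),&t>0,\\0,&t\le0,\end{cases}
\qquad\qquad G(b,s)=\tfrac12\,bs\,(3s^2-b^2).
\]
The zeros of $s$ in $(0,1]$ are the points $q^k$, and $s(qt)=-q^2s(t)$. Note that $G(\pm s,s)=\pm s^4$. For $\sigma\in\{-1,1\}^\N$ let $g_\sigma=\sigma_ks^4$ on $I_k$, and $g_\sigma=0$ outside $(0,1]$. The point of the next estimate is that no square root appears on its right-hand side.

\begin{Lemma}\label{Lbits}
For every $M>0$ there is $C$ such that, for every $M$-Lipschitz function $b:[0,1]\to\R$, some $\sigma\in\{-1,1\}^\N$ satisfies
\[
\int_0^1t\,\big|G(b(t),s(t))-g_\sigma(t)\big|\,dt\le C\int_0^1\big(b(t)^2-s(t)^2\big)^2dt.
\]
\end{Lemma}
\begin{proof}
We may assume that $s$ is also $M$-Lipschitz on $[0,1]$. Let $\kappa(t)=1$ if $b(t)s(t)\ge0$, and $\kappa(t)=-1$ otherwise. We have the identity
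\[
G(b,s)-\kappa s^4=-\tfrac12\kappa s(\kappa b-s)^2(\kappa b+2s).
\]
Since $\kappa bs\ge0$, also $\frac12|s(\kappa b+2s)|\le(\kappa b+s)^2$. Hence $|G(b,s)-\kappa s^4|\le(b^2-s^2)^2$. It remains to find $\sigma_k$ such that
\begin{equation}\label{flip}
\int_{I_k}t\,|\kappa-\sigma_k|\,s^4\,dt\le C\int_{I_k}(b^2-s^2)^2dt,
\end{equation}
with $C$ independent of $k$.

If $b$ has no zero in the interior of $I_k$, then $\kappa$ is constant there and we let $\sigma_k$ be its value. Otherwise let $d(t)$ be the distance from $t$ to the endpoints of $I_k$. The zeros of $s$ at the ends of $I_0$ are simple, so scaling gives
\[
C^{-1}q^kd(t)\le|s(t)|\le Cq^kd(t),\qquad t\in I_k.
\]
Choose a zero $t^*\in I_k$ of $b$ for which $d^*=d(t^*)$ is largest, and put $h=|s(t^*)|>0$. On the interval $\{t\in I_k:d(t)>d^*\}$ the sign $\kappa$ is constant. Let $\sigma_k$ be this constant, or either sign if the interval is empty. The rest of $I_k$ has length $2d^*$, so the left side of \eqref{flip} is at most $C(q^kd^*)^5\le Ch^5$.

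Since $s$ vanishes at the ends of $I_k$, we have $d^*\ge h/M$. So the interval $|t-t^*|\le h/(4M)$ lies in $I_k$. On it $|b|\le h/4$ and $|s|\ge3h/4$. The integral on the right of \eqref{flip} is therefore at least $h^5/(8M)$, and \eqref{flip} follows.
\end{proof}

Our next aim is to obtain an estimate of the same kind from polynomial data alone.

\begin{Definition}\label{Dpen}
A nonempty compact set $K\subset\R^k$ is \emph{exactly penalized in dimension $d$} if there are a triangular family $g_1,\dots,g_N$ on $\R^d$ and polynomial maps $\Phi_0,\Phi_1:\R^d\to\R^k\times\R$ with the two properties below. For a trajectory $\eta:[0,r]\to\R^d$ of $\co\{g_j\}$, $r\ge0$, write
\[
(Y,W)=\Phi_0(\eta(0))+\Phi_1(\eta(r)).
\]
\begin{itemize}
\item[(P1)] For every $R$ there is $C>0$ such that $\dist(Y,K)\le CW$ whenever $r\le R$ and $\|\eta(0)\|\le R$. In particular $W\ge0$.
\item[(P2)] There is $R_0$ such that, for every $y\in K$, some trajectory with $r=1$ and $\sup\|\eta\|\le R_0$ has $(Y,W)=(y,0)$.
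\end{itemize}
\end{Definition}

This property passes to images of $K$ under affine maps. It also passes from $d$ to $d+1$, by adding a coordinate that does not move.

\begin{Proposition}\label{Pcore}
Let $a,\mu\in(0,1)$ with $\log a/\log\mu$ rational. Then
\[
K(a,\mu)=\Big\{\Big(\sum_k\sigma_ka^k,\ \sum_k\sigma_k\mu^k,\ \sum_{k<l}\sigma_k\sigma_l\,\mu^ka^l\Big):\ \sigma\in\{-1,1\}^\N\Big\}
\]
is exactly penalized in dimension $22$.
\end{Proposition}
\begin{proof}
Choose $\nu>0$ and integers $i,j\ge2$ such that $a=q^{i+9}$ and $\mu=q^{j+9}$. For a bounded measurable function $g$ with compact support put
\[
\mathcal I(g)=\Big(\int t^ig(t)\,dt,\ \int t^jg(t)\,dt,\ \iint_{\theta<t}t^jg(t)\,\theta^ig(\theta)\,d\theta\,dt\Big).
\]
By scaling, $\int_{I_k}t^is^4=A_1a^k$ and $\int_{I_k}t^js^4=A_2\mu^k$ with $A_1,A_2>0$. In the double integral for $g_\sigma$, the squares $I_k\times I_k$ contribute a constant $A_3$ independent of $\sigma$. Thus
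\[
\mathcal I(g_\sigma)=\Big(A_1\sum_k\sigma_ka^k,\ A_2\sum_k\sigma_k\mu^k,\ A_3+A_1A_2\sum_{k<l}\sigma_k\sigma_l\,\mu^ka^l\Big).
\]
So $K(a,\mu)$ is an affine image of $K=\{\mathcal I(g_\sigma):\sigma\in\{-1,1\}^\N\}$, and it suffices to treat $K$.

\medskip
\textbf{Step 1}. \emph{The system.} Put
\[
J=\begin{pmatrix}2&-\nu\\ \nu&2\end{pmatrix},\qquad c_*(t)=t^2\big(\cos(\nu\log t),\sin(\nu\log t)\big)\quad(t>0),
\]
and $c_*(t)=0$ for $t\le0$. Then $c_*$ is $C^{1,1}$, its second component is $s$, and
\[
t\dot c_*=Jc_*,\qquad c_*(1)=e_1,\qquad \dot c_*(1)=Je_1.
\]
The state is $\eta=(t,b,v,c,V,S,z,w)$, where $t,b,w\in\R$, $v,c\in\R^2$, $z\in\R^3$, and $V,S$ are $3\times2$ matrices. It has $22$ components. Define the polynomials
\begin{align*}
Q(t,b,c,z)&=G(b,c_2)\,(t^i,\ t^j,\ t^jz_1),\\
\rho&=tv-Jc,\\
H&=tV+S+SJ-Q_c-tQ_zS,
\end{align*}
where $Q_c$ and $Q_z$ are the Jacobian matrices of $Q$ in $c$ and $z$, evaluated at $(t,b,c,z)$. Consider the system
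\begin{equation}\label{core}
\begin{gathered}
\dot t=1,\qquad \dot b=u_1,\qquad \dot v=u_2,\qquad \dot c=v,\qquad \dot V=u_3,\qquad \dot S=V,\\
\dot z=Q+S\rho,\qquad \dot w=\|\rho\|^2+\|H\|^2+(b^2-c_2^2)^2.
\end{gathered}
\end{equation}
The nine components of $(u_1,u_2,u_3)$ range over $[-M,M]$, with $M$ fixed in Step 2. The vertices of this cube give a triangular family whose convex hull is the right-hand side of \eqref{core}.

We parametrize a trajectory by its coordinate $t\in[t_0,t_1]$. Put
\[
\hat z=z-tS\big(c-e_1-(t-1)Je_1\big),
\]
and define
\begin{align*}
Y&=\hat z(t_1)-z(t_0)+\big(0,\,0,\,z_1(t_0)z_2(t_0)\big),\\
W&=w(t_1)-w(t_0)+\big[t^2+b^2+\|c\|^2+z_1^2\big]_{t=t_0}\\
&\qquad+\big[(t-1)^2+b^2+\|c-e_1\|^2+z_2^2\big]_{t=t_1}.
\end{align*}
These have the form required in Definition \ref{Dpen}.

\medskip
\textbf{Step 2}. \emph{Proof of {\rm(P2)}.} Fix $\sigma$ and take $[t_0,t_1]=[0,1]$. Let $c=c_*$ and $v=\dot c_*$, so that $\rho=0$. Let $b=\sigma_ks$ on $I_k$ and $b(0)=0$. Then $b$ has the same Lipschitz constant as $s$, and $G(b,c_2)=g_\sigma$. Let $z$ solve $\dot z=Q$ with $z_1(0)=z_3(0)=0$ and $z_2(1)=0$.

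It remains to solve $H=0$ with $V=\dot S$. The only nonzero entry of $Q_z$ is $\partial Q_3/\partial z_1=t^jg_\sigma$. Hence the rows $S^1,S^2,S^3$ of $S$ can be found in this order, each from an equation
\begin{equation}\label{row}
t\dot S^l+S^l+S^lJ=h^l.
\end{equation}
Here $h^1,h^2$ are the first two rows of $Q_c$, and $h^3$ is its third row plus $t^{j+1}g_\sigma S^1$. Suppose that $h^l$ is $t^2$ times a Lipschitz function. Then $\|h^l\|\le Ct^2$ and $\|\dot h^l\|\le Ct$. The function
\[
S^l(t)=\frac1t\int_0^th^l(\theta)\exp\big(J\log(\theta/t)\big)\,d\theta
\]
solves \eqref{row}. The matrix exponential has operator norm $(\theta/t)^2\le 1$, so $\|S^l\|\le Ct^2$. Equation \eqref{row} now gives $\|\dot S^l\|\le Ct$, and differentiating it gives $\|\ddot S^l\|\le C$ almost everywhere. Thus $S^l$ extends to a $C^{1,1}$ function on $[0,1]$. Since $i,j\ge2$, this applies to $l=1,2$, and then to $l=3$.

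All these bounds are independent of $\sigma$. Choose $M$ larger than the resulting bounds for $\dot b$, $\ddot c$ and $\ddot S$, and put $w=0$. We obtain uniformly bounded trajectories of \eqref{core} with $W=0$ and $Y=\mathcal I(g_\sigma)$.

\medskip
\textbf{Step 3}. \emph{Cancellation of the error in $c$.} Consider now any trajectory as in (P1). It is bounded by Lemma \ref{Ltri}, and the constants below depend only on $R$ and the system. As $Y$ is bounded and $W\ge0$, we may assume $W\le1/16$. Then $|t_0|$ and $|t_1-1|$ are at most $\sqrt W\le1/4$.

The error $\delta=c-c_*$ satisfies $t\dot\delta=J\delta+\rho$, and $\|\delta(t_0)\|+\|\delta(t_1)\|\le C\sqrt W$. Since $\langle\delta,J\delta\rangle=2\|\delta\|^2$,
\[
\frac{d}{dt}\big(t\|\delta\|^2\big)=5\|\delta\|^2+2\langle\delta,\rho\rangle\ge4\|\delta\|^2-\|\rho\|^2.
\]
Integrating, we get
\begin{equation}\label{hardy}
\int_{t_0}^{t_1}\|\delta\|^2dt\le CW.
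\end{equation}

Let $z^*$ solve $\dot z^*=Q(t,b,c_*,z^*)$ with $z^*(t_0)=z(t_0)$, where $b$ is the same function as before. This solution is bounded. Put $\xi=z-z^*-tS\delta$. We have
\[
\frac{d}{dt}(tS\delta)=(tV+S+SJ)\delta+S\rho,
\]
so the terms $S\rho$ cancel and
\[
\dot\xi=Q(t,b,c,z)-Q(t,b,c-\delta,z-tS\delta-\xi)-(tV+S+SJ)\delta.
\]
By Taylor's formula, the difference of the first two terms is
\[
(Q_c+tQ_zS)\delta+O(\|\delta\|^2+\|\xi\|).
\]
Therefore
\[
\|\dot\xi\|\le\|H\|\,\|\delta\|+C\|\delta\|^2+C\|\xi\|.
\]
Moreover $\|\xi(t_0)\|\le C|t_0|\,\|\delta(t_0)\|\le CW$ and $\int\|H\|^2\le W$. Gronwall's lemma and \eqref{hardy} give $\|\xi(t_1)\|\le CW$. Since $c_*(t_1)=e_1+(t_1-1)Je_1+O(W)$, we conclude that
\begin{equation}\label{zhat}
\hat z(t_1)=z^*(t_1)+O(W),\qquad z_2^*(t_1)=z_2(t_1)+O(\sqrt W)=O(\sqrt W).
\end{equation}

Let $g=G(b,s)$ on $[t_0,t_1]$ and $g=0$ elsewhere. Integration of the equation for $z^*$ gives
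\[
z^*(t_1)-z(t_0)=\mathcal I(g)+\big(0,\,0,\,z_1(t_0)(z_2^*(t_1)-z_2(t_0))\big).
\]
As $|z_1(t_0)|\le\sqrt W$, it follows from \eqref{zhat} that
\begin{equation}\label{YI}
Y=\mathcal I(g)+O(W).
\end{equation}

\medskip
\textbf{Step 4}. \emph{Proof of {\rm(P1)}.} Extend $b$ continuously by constants outside $[t_0,t_1]$. On $[t_0,t_1]$ we have $(b^2-s^2)^2\le2(b^2-c_2^2)^2+C\|\delta\|^2$. On $[0,1]\setminus[t_0,t_1]$ both $|b|$ and $|s|$ are at most $C\sqrt W$. Hence $\int_0^1(b^2-s^2)^2\le CW$. Let $\sigma$ be given by Lemma \ref{Lbits}.

The symmetric difference of $[0,1]$ and $[t_0,t_1]$ has length at most $2\sqrt W$, and $|G(b,s)|\le C|s|\le C\sqrt W$ on it. Consequently
\[
\int|t|\,|g-g_\sigma|\,dt\le CW.
\]
The functions $g,g_\sigma$ are bounded and supported in $[-2,2]$, and $i,j\ge1$. So $\|\mathcal I(g)-\mathcal I(g_\sigma)\|\le CW$. With \eqref{YI} this proves (P1).
\end{proof}

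In Definition \ref{Dpen} the endpoints of the trajectory are free. We now enlarge the system so that they can be prescribed in open sets. Let $K\subset\R^2$ be exactly penalized in dimension $d$. Put
\begin{gather*}
L=7+2\sqrt d\,(R_0+1),\\
A=\{(\eta,p)\in\R^d\times\R:\|\eta\|<1,\ |p|<1\},\qquad B=A+(0,4).
\end{gather*}
On $\R^d\times\R\times\R^3$, with coordinates $(\eta,p,\omega)$, consider the family $\mathcal Z$ consisting of the zero field, the field $(0,1,0)$, and the fields
\begin{align*}
\text{type 1:}\quad&\big(\pm e_k,\ 0,\ \pm D\Phi_0(\eta)e_k+\Lambda(p-1)^2\mathbf e\big),&&1\le k\le d,\\
\text{type 2:}\quad&\big(g_j(\eta),\ 0,\ \Lambda(p-2)^2\mathbf e\big),&&1\le j\le N,\\
\text{type 3:}\quad&\big(\pm e_k,\ 0,\ \mp D\Phi_1(\eta)e_k+\Lambda(p-3)^2\mathbf e\big),&&1\le k\le d.
\end{align*}
Here $\mathbf e=(0,0,1)$ and $\Lambda>0$. The family is triangular, and its fields do not depend on $\omega$. To a trajectory of $\co\mathcal Z$ on $[0,r]$ we attach the vector
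\begin{equation}\label{E}
E=\omega(r)-\omega(0)+\Phi_0(\eta(0))+\Phi_1(\eta(r))\in\R^3.
\end{equation}

\begin{Proposition}\label{Pswitch}
There are $\Lambda,C_0>0$ for which the following hold.
\begin{enumerate}[(i)]
\item Every trajectory of $\co\mathcal Z$ with $r\le L+4$ and $(\eta,p)(0)\in A$ satisfies $\dist((E_1,E_2),K)\le C_0E_3$.
\item Let $y\in K$ and $r\ge L$. Any point of $A$ is joined to any point of $B$, in time $r$, by the $(\eta,p)$-part of a trajectory with $E=(y,0)$.
\end{enumerate}
\end{Proposition}
\begin{proof}
(ii) Let $\bar\eta$ be the trajectory given for $y$ by (P2). Increase $p$ to $1$ and move $\eta$ to $\bar\eta(0)$ with fields of type 1. Increase $p$ to $2$ and follow $\bar\eta$ with fields of type 2. Increase $p$ to $3$ and move $\eta$ to its final value with fields of type 3. Then increase $p$ to its final value. All this takes time at most $L$, and the remaining time is spent on the zero field. The terms containing $\Lambda$ vanish throughout, so $E=\Phi_0(\bar\eta(0))+\Phi_1(\bar\eta(1))=(y,0)$.

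(i) By Lemma \ref{Ltri}, $\eta$ is bounded independently of $\Lambda$. Since $p$ is nondecreasing, there are $0\le\theta_1\le\theta_2\le r$ such that $p\le3/2$ on $U_1=(0,\theta_1)$, $3/2\le p\le5/2$ on $U_2=(\theta_1,\theta_2)$, and $p\ge5/2$ on $U_3=(\theta_2,r)$. Some of these intervals may be empty. Let $\pi_l(t)$ be the sum of the weights of the fields of type $l$, and put
\[
\Pi(t)=\sum_{l=1}^3\int_0^t\pi_l\,(p-l)^2,\qquad \chi=\sum_{l=1}^3\int_{[0,r]\setminus U_l}\pi_l.
\]
Then $\Pi(r)\ge\chi/4$.

Let $\tilde\omega=\omega-\Lambda\Pi\mathbf e$. Fields of type 1 preserve $\tilde\omega-\Phi_0(\eta)$, fields of type 2 preserve $\tilde\omega$, and fields of type 3 preserve $\tilde\omega+\Phi_1(\eta)$. The two remaining fields preserve all three. We integrate the derivatives of these quantities over $U_1$, $U_2$ and $U_3$ respectively, and add. This gives
\[
E=\Phi_0(\eta(\theta_1))+\Phi_1(\eta(\theta_2))+\Lambda\Pi(r)\mathbf e+O(\chi),
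\]
with a constant independent of $\Lambda$.

On $[\theta_1,\theta_2]$ let $\bar\eta$ start at $\eta(\theta_1)$ and solve the equation for $\eta$ with the terms of types 1 and 3 deleted. By Lemma \ref{Ltri}, $\|\bar\eta(\theta_2)-\eta(\theta_2)\|\le C\chi$. In the time variable $\int_{\theta_1}^t\pi_2$, the arc $\bar\eta$ is a trajectory of $\co\{g_j\}$ of duration at most $L+4$. Let $(Y,W)$ be the pair attached to it. Then
\[
\big\|E-(Y,W)-\Lambda\Pi(r)\mathbf e\big\|\le C_*\chi,\qquad\dist(Y,K)\le C_*W,
\]
where $C_*$ does not depend on $\Lambda$. Take $\Lambda=4(C_*+1)$. Then $E_3\ge W+\chi$, and $\dist((E_1,E_2),K)\le C_*(W+\chi)\le C_*E_3$.
\end{proof}

Next we convert $E$ into elapsed time. From now on $n=d+3$, and $x'=(\eta,p)$ for $x\in\R^n$. We write a field of $\mathcal Z$ as $Z=(Z',Z^\omega)$, with $Z'(x')\in\R^{n-2}$ and $Z^\omega(x')\in\R^3$. For $\alpha'=(\eta_\alpha,p_\alpha)$ and $\beta'=(\eta_\beta,p_\beta)$ put $\Phi=\Phi_0(\eta_\alpha)+\Phi_1(\eta_\beta)$. Given linear forms $\ell_1,\ell_2$ on $\R^3$, define on $\R^n$ the triangular family
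\begin{equation}\label{fZ}
f_Z=\big(Z',\ \ell_1(Z^\omega),\ 1-\ell_2(Z^\omega)\big),\qquad Z\in\mathcal Z,
\end{equation}
and the window with the sets $A,B$ above and
\begin{equation}\label{XP}
X=\beta_{n-1}-\alpha_{n-1}+\ell_1(\Phi),\quad P=\beta_n-\alpha_n-\ell_2(\Phi),\quad I=(L+2,L+3).
\end{equation}
A trajectory of $\co\mathcal Z$ on $[0,r]$ that leads from $\alpha'$ to $\beta'$ determines, through its weights, a trajectory of $\co\{f_Z\}$ starting at $\alpha$. By \eqref{E}, the latter ends at $\beta$ if and only if
\begin{equation}\label{book}
X(\alpha,\beta)=\ell_1(E)\qquad\text{and}\qquad r=P(\alpha,\beta)+\ell_2(E).
\end{equation}

\begin{Proposition}\label{Pfinsler}
Let $K\subset\R^2$ be exactly penalized in dimension $n-3$, and let $\varphi:\R\to\R$ be a Lipschitz function whose epigraph contains $K$. There are a triangular family $f_1,\dots,f_m$ on $\R^n$ containing $e_1,\dots,e_n$, a window $(\Omega,X,P)$ and $\varepsilon>0$ such that, for $F=\co\{\pm f_j\}$,
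\[
T\ge P+\varepsilon\varphi(X)\qquad\text{on }\Omega,
\]
with equality wherever $(X,\varphi(X))\in K$.
\end{Proposition}
\begin{proof}
Put $C_1=(1+\operatorname{Lip}\varphi)C_0$ and $\ell(\omega)=\omega_2+C_1\omega_3$. In the situation of Proposition \ref{Pswitch}(i) there is $y\in K$ within distance $C_0E_3$ of $(E_1,E_2)$. Since $y_2\ge\varphi(y_1)$,
\begin{equation}\label{exact}
\ell(E)\ge\varphi(E_1).
\end{equation}
Use \eqref{fZ} and \eqref{XP} with $\ell_1(\omega)=\omega_1$ and $\ell_2=\varepsilon\ell$. Let the family $f_j$ consist of the fields $f_Z$ and of $e_1,\dots,e_{n-1}$. The field $Z=0$ gives $f_Z=e_n$. We take $\varepsilon$ so small that $\varepsilon|\varphi|\le1$ on $[0,1]$. Two more smallness conditions appear below.

Fix $(\alpha,\beta)\in\Omega$ and put $r_*=P+\varepsilon\varphi(X)\in(L+1,L+4)$. If $y=(X,\varphi(X))\in K$, apply Proposition \ref{Pswitch}(ii) with $r=r_*$. Then \eqref{book} holds, so $T(\alpha,\beta)\le r_*$.

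For the lower bound, let $x(\cdot)$ be a trajectory of $F$ from $\alpha$ to $\beta$ of duration $r$. We may assume $r\le L+4$. By Lemma \ref{Ltri}, $x'(\cdot)$ stays in a ball independent of $\varepsilon$ and of $(\alpha,\beta)$. The constants below are also independent of them. For small $\varepsilon$, the last component of each field $-f_Z$ is negative on that ball. The last component of $\pm e_1,\dots,\pm e_{n-1}$ is zero. Let $\chi$ be the total weight of all these fields, and let $u_Z$ be the weight of $f_Z$. Put
\[
\Delta=\int_0^r\sum_Zu_Z(t)Z^\omega(x'(t))\,dt.
\]
Since $\int_0^r\sum_Zu_Z=r-\chi$, we have
\begin{equation}\label{lastcoord}
|\beta_{n-1}-\alpha_{n-1}-\Delta_1|\le C\chi,\qquad \beta_n-\alpha_n\le r-\chi-\varepsilon\ell(\Delta).
\end{equation}

Consider the trajectory of $\co\mathcal Z$ that starts at $(\alpha',0)$, uses the weights $u_Z$, and puts the remaining weight on the zero field. By Lemma \ref{Ltri} its $(\eta,p)$-part stays within $C\chi$ of $x'(\cdot)$. Its vector $E$ therefore satisfies $\|E-\Delta-\Phi\|\le C\chi$. From \eqref{lastcoord} we get $|E_1-X|\le C\chi$ and
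\[
r\ge P+\varepsilon\ell(E)+\chi-C\varepsilon\chi.
\]
By \eqref{exact} and the Lipschitz continuity of $\varphi$,
\[
r\ge P+\varepsilon\varphi(X)+(1-C\varepsilon)\chi.
\]
For small $\varepsilon$ this gives $r\ge r_*$.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{main}
Let $n\ge25$ and let $\gamma\in(0,1)$ be rational. There are a triangular family of polynomial vector fields $f_1,\dots,f_m$ on $\R^n$ containing $e_1,\dots,e_n$, a window $(\Omega,X,P)$ and $\varepsilon>0$ with the following property. The bilateral minimal time function of $F=\co\{\pm f_1,\dots,\pm f_m\}$ is a Lipschitz distance on $\R^n$, and
\[
T(\alpha,\beta)=P(\alpha,\beta)+\varepsilon\,\tau_\gamma\big(X(\alpha,\beta)\big)\qquad\text{for all }(\alpha,\beta)\in\Omega.
\]
\end{Theorem}
\begin{proof}
Let $\mu=2^{-\gamma}$. As $\sigma$ varies, the number $x=\frac12+\frac14\sum_k\sigma_k2^{-k}$ runs through $[0,1]$, with binary digits $(1+\sigma_k)/2$. Modulo $1$,
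\[
2^kx\equiv\frac12+\frac14\Big(\sigma_k+\sum_{l>k}\sigma_l2^{k-l}\Big).
\]
The last sum has modulus at most $1$, so
\[
\dist(2^kx,\Z)=\frac14\Big(1-\sigma_k\sum_{l>k}\sigma_l2^{k-l}\Big).
\]
Multiplying by $(\mu/2)^k$ and summing, we find
\[
\tau_\gamma(x)=\frac1{4-2\mu}-\frac14\sum_{k<l}\sigma_k\sigma_l\,\mu^k2^{-l}.
\]
Hence the graph $K$ of $\tau_\gamma$ over $[0,1]$ is an affine image of $K(1/2,\mu)$. By Proposition \ref{Pcore} it is exactly penalized in dimension $n-3\ge22$. Proposition \ref{Pfinsler} with $\varphi=\tau_\gamma$ gives the formula.

The function $T$ satisfies the triangle inequality. It is symmetric because $F=-F$, and positive off the diagonal because $F$ is locally bounded. Since $\pm e_k\in F(x)$, we have $T(\alpha,\beta)\le\sqrt n\,\|\alpha-\beta\|$. So $T$ is a Lipschitz distance.
\end{proof}

The formula determines the subgradients and normal cones studied in \cite{LN17}, and shows which regularity properties are lost.

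\begin{Theorem}\label{cons}
In the setting of Theorem \ref{main}, let $\gamma<\gamma'\le1$, and let $\mathcal D$ be the set of pairs in $\Omega$ at which $X$ is dyadic. It is dense in $\Omega$ and has measure zero. For $z\in\Omega$ put $r=T(z)$.
\begin{enumerate}[(i)]
\item If $z\notin\mathcal D$, then $T$ is differentiable at $z$ and $\dim\widehat N_{\mathcal R(r)}(z)=1$. If $z\in\mathcal D$, then $\widehat\partial T(z)$ is a nondegenerate segment and $\dim\widehat N_{\mathcal R(r)}(z)=2$.
\item If $z\notin\mathcal D$, then no $C^{1,\gamma'}$ function touches $T$ from below at $z$. In particular $\partial^PT(z)=\emptyset$. Also $N^P_{\mathcal R(r)}(z)=\{0\}$.
\item $T$ has a second order Taylor expansion at no point of $\Omega$. It agrees with a $C^{1,\gamma'}$ function on no subset of $\Omega$ of positive measure.
\item On no nonempty open subset of $\Omega$ is $T$ of class $C^1$, or $\nabla T$ of bounded variation. In particular, on no such set is $T$ semiconcave, semiconvex, or a difference of convex functions.
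\end{enumerate}
The corresponding statements hold for $T(\cdot,\beta)$ on every nonempty section $\Omega_\beta$.
\end{Theorem}
\begin{proof}
In the coordinates $(\alpha,\beta',X,P)$ we have $T=P+\varepsilon\tau_\gamma(X)$. Near $z$, the set $\mathcal R(r)$ is $\{r-P\ge\varepsilon\tau_\gamma(X)\}$. Up to a reflection, this is the product of $\R^{2n-2}$ with the epigraph of $\varepsilon\tau_\gamma$. So (i) and (ii) follow from parts (i) and (ii) of Lemma \ref{Ltak}.

A second order expansion at $z$ would give both differentiability and a proximal subgradient at $z$, and (i) and (ii) exclude this. The rest of (iii) follows from Lemma \ref{Ltak}(iii) and Fubini's theorem.

For (iv), use the density of $\mathcal D$ and Lemma \ref{Ltak}(iv), applied to $\partial T/\partial X=\varepsilon\tau_\gamma'(X)$. The three classes of functions named there have gradients of locally bounded variation. For $T(\cdot,\beta)$ the same argument applies in the coordinates $(\alpha',X,P)$.
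\end{proof}

In Theorem \ref{main}, the points of $\Omega$ where $T$ is not differentiable still lie on countably many hypersurfaces, as they would for a semiconcave function. This can fail as well.

\begin{Theorem}\label{sing}
Let $n\ge25$ and $0<\gamma<1$. There is a triangular family of polynomial vector fields $f_j$ on $\R^n$, containing $e_1,\dots,e_n$, such that for $F=\co\{\pm f_j\}$ the set where $T$ is not differentiable has Hausdorff dimension at least $2n-1+\gamma$. For a nonempty open set of targets $\beta$, the set where $T(\cdot,\beta)$ is not differentiable has dimension at least $n-1+\gamma$.
\end{Theorem}
\begin{proof}
Let $a=2^{-1/\gamma}$. The set $K=\mathcal C_\gamma\times\{0\}$ is an affine image of $K(a,a)$. Apply Propositions \ref{Pcore} and \ref{Pfinsler} with $\varphi=\dist(\cdot,\mathcal C_\gamma)$. Then $T-P\ge\varepsilon\dist(X,\mathcal C_\gamma)$ on $\Omega$, and $T-P=0$ where $X\in\mathcal C_\gamma$.

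Suppose that $T-P$ has a derivative in the coordinate $X$ at a point of $\Omega$ with $X=x_0\in\mathcal C_\gamma$. This is a minimum point, so the derivative vanishes and $\dist(x,\mathcal C_\gamma)=o(|x-x_0|)$. But $x_0$ lies in a basic interval of $\mathcal C_\gamma$ of length $a^k$, whose midpoint has distance $(1/2-a)a^k$ from $\mathcal C_\gamma$. This is a contradiction. Hence $T$ is not differentiable at any point of $\Omega\cap\{X\in\mathcal C_\gamma\}$, a set of dimension $2n-1+\gamma$. The same argument applies on each nonempty $\Omega_\beta$.
\end{proof}

Finally we drop local controllability and turn to the non-Lipschitz set.

\begin{Theorem}\label{cantor}
Let $n\ge25$, and let $a,\mu\in(0,1/2]$ with $\log a/\log\mu$ rational. There are a triangular family of polynomial vector fields $f_j$ on $\R^n$ and a window $(\Omega,X,P)$ such that, for $F=\co\{f_j\}$,
\[
T=P-\psi_{a,\mu}(X)\qquad\text{on }\Omega.
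\]
In particular:
\begin{enumerate}[(i)]
\item If $\gamma\in(0,1)$ is rational, $a=2^{-1/\gamma}$ and $\mu=1/2$, then $T$ is continuous on $\Omega$ and does not belong to $SBV_{\rm loc}(\Omega)$. The points of $\Omega$ near which $T$ is not Lipschitz form a set of Hausdorff codimension $1-\gamma$.
\item If $a=1/2$ and $\mu=1/4$, then $T$ is finite on $\Omega$ and discontinuous on a dense subset of $\Omega$. It is thus not Lipschitz near any point of $\Omega$.
\end{enumerate}
The same holds for $T(\cdot,\beta)$ on every nonempty section $\Omega_\beta$.
\end{Theorem}
\begin{proof}
The set
\[
K=\Big\{\Big((1-a)\sum_kd_ka^k,\ -(1-\mu)\sum_kd_k\mu^k\Big):\ d\in\{0,1\}^\N\Big\}\subset[0,1]\times[-1,0]
\]
is an affine image of $K(a,\mu)$, so Proposition \ref{Pswitch} applies to it. By \eqref{psi},
\begin{equation}\label{front}
-\psi_{a,\mu}(x)=\min\{y_2:\ y\in K,\ y_1\le x\}.
\end{equation}
Use \eqref{fZ} and \eqref{XP} with $\ell_1(\omega)=\omega_1+C_0\omega_3$ and $\ell_2(\omega)=\omega_2+C_0\omega_3$. Let the family $f_j$ consist of the fields $f_Z$ and the field $e_{n-1}+e_n$. Fix $(\alpha,\beta)\in\Omega$.

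Consider a trajectory from $\alpha$ to $\beta$ of duration $r\le L+4$, and let $\chi\ge0$ be the total weight of $e_{n-1}+e_n$. Replacing this field by $f_0=e_n$ changes only the coordinate $x_{n-1}$, and lowers its final value by $\chi$. So \eqref{book} gives
\[
X=\ell_1(E)+\chi,\qquad r=P+\ell_2(E),
\]
for a trajectory of $\co\mathcal Z$. By Proposition \ref{Pswitch}(i) there is $y\in K$ with $\ell_1(E)\ge y_1$ and $\ell_2(E)\ge y_2$. Hence $y_1\le X$ and $r\ge P+y_2\ge P-\psi_{a,\mu}(X)$. The last bound is trivial for $r>L+4$.

Conversely, let $y$ attain the minimum in \eqref{front} for $x=X$, and put $\chi=X-y_1\in[0,1]$. Apply Proposition \ref{Pswitch}(ii) with duration $P+y_2-\chi\ge L$, and then follow $e_{n-1}+e_n$ for time $\chi$. This leads from $\alpha$ to $\beta$ in time $P+y_2$, and the formula is proved.

Statements (i) and (ii) follow from the properties of $\psi_{a,\mu}$ listed after \eqref{psi}. In (i), the derivative of $T$ in the coordinate $X$ has a nonzero Cantor part, and the non-Lipschitz set in $\Omega$ is exactly $\Omega\cap\{X\in\mathcal C_\gamma\}$.
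\end{proof}

\begin{Remark}
Our multifunctions have compact convex values and are locally Lipschitz. They do not have the linear growth assumed in \cite{LN17}, and Lemma \ref{Ltri} takes its place. That assumption can be restored as follows. The fields depend only on $x'$, and for trajectories of duration at most $L+4$ with $x'(0)\in A$ this component stays in a fixed ball. Multiply the nonconstant fields by a smooth compactly supported function of $x'$ that equals $1$ on a larger ball. The new fields are bounded and smooth, and the formulas and inequalities for $T$ on $\Omega$ are unchanged.
\end{Remark}

\begin{Remark}
We have not tried to minimize the dimension $25$, and we make no claim about generic systems. All our examples are differentiable almost everywhere on $\Omega$. We do not know whether a polynomial system \eqref{DI} without local controllability can have a bilateral minimal time function that is finite and nowhere differentiable on an open set.
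\end{Remark}

\begin{thebibliography}{99}

\bibitem{Ag09} A. A. Agrachev, Any sub-Riemannian metric has points of smoothness. Dokl. Math. 79 (2009) 45--47.

\bibitem{AK12} P. C. Allaart, K. Kawamura, The Takagi function: a survey. Real Anal. Exchange 37 (2011/12) 1--54.

\bibitem{Bo66} V. G. Boltyanskii, Sufficient conditions for optimality and the justification of the dynamic programming method. SIAM J. Control 4 (1966) 326--361.

\bibitem{Br78} P. Brunovsk\'y, Every normal linear system has a regular time-optimal synthesis. Math. Slovaca 28 (1978) 81--100.

\bibitem{CF06} P. Cannarsa, H. Frankowska, Interior sphere property of attainable sets and time optimal control problems. ESAIM Control Optim. Calc. Var. 12 (2006) 350--370.

\bibitem{CaN11} P. Cannarsa, K. T. Nguyen, Exterior sphere condition and time optimal control for differential inclusions. SIAM J. Control Optim. 49 (2011) 2558--2576.

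\bibitem{CS95} P. Cannarsa, C. Sinestrari, Convexity properties of the minimum time function. Calc. Var. Partial Differential Equations 3 (1995) 273--298.

\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski, Nonsmooth Analysis and Control Theory. Springer, New York (1998).

\bibitem{CN04} F. H. Clarke, C. Nour, The Hamilton--Jacobi equation of minimal time control. J. Convex Anal. 11 (2004) 413--436.

\bibitem{CMW06} G. Colombo, A. Marigonda, P. R. Wolenski, Some new regularity properties for the minimal time function. SIAM J. Control Optim. 44 (2006) 2285--2299.

\bibitem{CoN10} G. Colombo, K. T. Nguyen, On the structure of the minimum time function. SIAM J. Control Optim. 48 (2010) 4776--4814.

\bibitem{CNN14} G. Colombo, K. T. Nguyen, L. V. Nguyen, Non-Lipschitz points and the SBV regularity of the minimum time function. Calc. Var. Partial Differential Equations 51 (2014) 439--463.

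\bibitem{DG79} G. Di Pillo, L. Grippo, A new class of augmented Lagrangians in nonlinear programming. SIAM J. Control Optim. 17 (1979) 618--628.

\bibitem{Ku65} I. Kupka, Counterexample to the Morse--Sard theorem in the case of infinite-dimensional manifolds. Proc. Amer. Math. Soc. 16 (1965) 954--957.

\bibitem{LS85} S. \L ojasiewicz Jr., H. J. Sussmann, Some examples of reachable sets and optimal cost functions that fail to be subanalytic. SIAM J. Control Optim. 23 (1985) 584--598.

\bibitem{LN16} L. V. Nguyen, Variational analysis and regularity of the minimum time function for differential inclusions. arXiv:1502.04846.

\bibitem{LN17} L. V. Nguyen, Variational analysis for the bilateral minimal time function. arXiv:1705.03249.

\bibitem{N06} C. Nour, The bilateral minimal time function. J. Convex Anal. 13 (2006) 61--80.

\bibitem{NS08} C. Nour, R. J. Stern, Semiconcavity of the bilateral minimal time function: the linear case. Systems Control Lett. 57 (2008) 863--866.

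\bibitem{Su87} H. J. Sussmann, Regular synthesis for time-optimal control of single-input real analytic systems in the plane. SIAM J. Control Optim. 25 (1987) 1145--1162.

\bibitem{ZB94} M. I. Zelikin, V. F. Borisov, Theory of Chattering Control. Birkh\"auser, Boston (1994).

\bibitem{ZLH17} M. I. Zelikin, L. V. Lokutsievskii, R. Hildebrand, Typicality of chaotic fractal behavior of integral vortices in Hamiltonian systems with discontinuous right hand side. J. Math. Sci. 221 (2017) 1--136.

\end{thebibliography}
\end{document}
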